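# The Critical External Field for Optimizing Ising Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellke's message passing algorithm approximately maximizes a mixed $p$-spin Hamiltonian with external field on the cube, provided that the model has no overlap gap. We study for which fields this condition holds. For every mixture, it holds once the field is strong enough. For the pure models $\xi(t)=t^p$, $p\ge3$, with constant field $h$, the overlap gap is present below and absent above a window
$$h^2/p=2\log p+\log\log p+O(1).$$
For even $p$ it follows that no Lipschitz algorithm finds approximate maximizers below this window. For centered Gaussian fields and large $p$, the critical standard deviation instead has order $p^{3/2}$.

Unlike on the sphere, the condition is not monotone in the field. For large $p$, switching off a suitable constant field at a $\Theta(1/p)$ fraction of the sites closes the gap. Along a suitable increasing sequence of random fields, the gap opens and closes a number of times that diverges with $p$.

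## 1 Introduction

Whether a mean field spin glass can be optimized by known methods is decided by the minimizer of the Parisi functional. For Ising spins this minimizer has no closed form, so it is difficult to tell whether a given model is tractable. This paper studies how the answer depends on the external field.

Fix a nonzero mixture $\xi(t)=\sum_{p\ge2}c_p^2t^p$ with exponentially decaying coefficients, and a law $\mathcal L_h$ on $\mathbb R$ with finite second moment. With independent $h_i\sim\mathcal L_h$ and standard Gaussians $g_{i_1,\dots,i_p}$, let
$$H_N(\boldsymbol x)=\sum_ih_ix_i+\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^Ng_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}.$$
The ground state energy $GS$ is the limit in probability of $\max_{\{-1,1\}^N}H_N/N$. Extending [Sub21, Mon19, AMS21] to nonzero fields, Sellke [Sel24] gave an algorithm that reaches $GS-\varepsilon$ when the model has no overlap gap. For spherical models he characterized this condition explicitly. For Ising models it is a hypothesis, and [Sel24] verifies it in no example.

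Several cases are now understood. At zero field, the pure models with even $p\ge4$ have an overlap gap [CGPR19], and Zhou [Zho24, Zho26] analyzed the phase transitions of the pure models. For the Sherrington–Kirkpatrick (SK) model at positive temperature, Lopatto proved that the Parisi measure has connected support, first at zero field [Lop26a] and then in a constant field [Lop26b]. At zero temperature, the zero-field SK model has no overlap gap [Che26, OAI26]. Pure models in a field were studied non-rigorously in [dOF99]. To our knowledge, no earlier result shows that a finite field removes the overlap gap of a pure Ising model, or determines the strength required.

### 1.1 Strong Fields Close the Overlap Gap

Let $\mathscr L$ be the set of right-continuous $\gamma:[0,1)\to[0,\infty)$ such that $\xi''\gamma$ is integrable and has bounded variation on $[0,t]$ for each $t<1$. Let $\mathscr U$ consist of its non-decreasing elements. For $\gamma\in\mathscr L$ define
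$$\partial_t\Phi_\gamma+\tfrac12\xi''(t)\big(\partial_{xx}\Phi_\gamma+\gamma(t)(\partial_x\Phi_\gamma)^2\big)=0,\qquad\Phi_\gamma(1,x)=|x|,$$
$$dX_t=\xi''(t)\gamma(t)\partial_x\Phi_\gamma(t,X_t)\,dt+\sqrt{\xi''(t)}\,dW_t,\qquad X_0=h\sim\mathcal L_h,$$
$$\mathsf P(\gamma)=\mathbb E\,\Phi_\gamma(0,h)-\tfrac12\int_0^1t\,\xi''(t)\gamma(t)\,dt.$$
The Parisi formula ([AC17, CHL18], see [Sel24, Theorem 1]) states that $GS=\min_{\mathscr U}\mathsf P$, with a unique minimizer $\gamma_*$. Put $\underline q=\inf\{t:\gamma_*(t)>0\}$ and $\mathsf{ALG}=\inf_{\mathscr L}\mathsf P$. Following [Sel24], the model has **no overlap gap** if
$$\mathbb E[\partial_x\Phi_{\gamma_*}(t,X_t)^2]=t\qquad\text{for all }t\in[\underline q,1).$$
Otherwise it has an overlap gap. The algorithmic meaning of this condition is as follows.

**Proposition 1.1** ([Sel24, Lemmas 1.4, 1.5 and Corollary 1.6], [HS21, Theorem 3]).

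(a) *If $\gamma_*$ is strictly increasing on $[\underline q,1)$, there is no overlap gap.*

(b) *There is no overlap gap if and only if $\mathsf{ALG}=GS$. In that case, for every $\varepsilon>0$, an efficient approximate message passing (AMP) algorithm outputs $\boldsymbol\sigma\in\{-1,1\}^N$ with $H_N(\boldsymbol\sigma)/N\ge GS-\varepsilon$ with probability tending to $1$.*

(c) *Let $\xi$ be even and the field constant, and fix $L,\varepsilon>0$. Any $L$-Lipschitz map from the Gaussian coefficients to $[-1,1]^N$, in the Euclidean norms, attains $H_N/N\ge\mathsf{ALG}+\varepsilon$ with probability at most $e^{-\Omega(N)}$.*

We measure the mixture and the field by the two numbers
$$d=2+\frac{\xi'''(1)}{\xi''(1)},\qquad\alpha=\mathbb P\big[\sqrt{\xi'(1)}\,Z>|h|\big]\in(0,\tfrac12].$$
Here and below $Z$ is an independent standard Gaussian. The number $d$ is an average degree, equal to $p$ when $\xi(t)=t^p$. The number $\alpha$ is the limiting fraction of spins of the configuration $(\operatorname{sign}h_i)_i$ that point against their local field.

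**Theorem 1.** *There is an absolute constant $c>0$ such that if*
$$d\,\alpha\log(1/\alpha)\le c,$$
*then $\gamma_*$ is strictly increasing on $[\underline q,1)$. In particular $(\xi,\mathcal L_h)$ has no overlap gap.*

Thus for every mixture, any field without an atom at $0$ closes the gap after multiplication by a large enough constant. Replica symmetry is never restored in the process, since $\gamma_*$ always has infinitely many points of increase [ACZ20].

### 1.2 The Critical Field of the Pure Models

For pure models in a constant field, Theorem 1 is sharp up to the value of $c$.

**Theorem 2.** *There is an absolute constant $K$ such that the following holds for $\xi(t)=t^p$, $p\ge3$, and a constant field $h\ge0$.*

(a) *If $h^2/p\ge2\log p+\log\log p+K$, there is no overlap gap.*

(b) *If $h^2/p\le2\log p+\log\log p-K$, there is an overlap gap.*

Together with Proposition 1.1, this gives an algorithmic phase transition.

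**Corollary 1.2.** *In case (a), the algorithm of [Sel24] reaches $GS-\varepsilon$ for every $\varepsilon>0$. In case (b), if $p$ is even, there is $\varepsilon=\varepsilon(p,h)>0$ such that every $O(1)$-Lipschitz algorithm reaches $GS-\varepsilon$ with probability at most $e^{-\Omega(N)}$.*

In the pure spherical models with $p\ge3$, the algorithm of [Sel24] reaches the ground state exactly when $\mathbb Eh^2\ge p(p-2)$; see Theorems 5 and 6 there. That criterion depends only on $\mathbb Eh^2$ and is monotone in the field. Both features fail on the cube.

**Theorem 3.** *There is an absolute constant $K$ such that the following holds for $\xi(t)=t^p$, $p\ge3$, and $\mathcal L_h=\mathsf N(0,\varsigma^2)$. If $\varsigma^2\ge Kp^3$, there is no overlap gap. If $\varsigma^2+p\le p^3/K$, there is an overlap gap.*

**Theorem 4.** *Let $\xi(t)=t^p$ with $p\ge3$.*

(a) *There are absolute constants $c,K>0$ such that if $h>0$ and*
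$$2\log p+K\le h^2/p\le2\log p+\log\log p-K,$$
*then the field law $\delta_h$ has an overlap gap, while $(1-\frac cp)\delta_h+\frac cp\delta_0$ has none.*

(b) *For each $J\ge1$ and all $p\ge p_0(J)$, there is a stochastically increasing sequence $\mathcal L_1,\dots,\mathcal L_{2J}$ of finitely supported laws on $[0,\infty)$ such that $\mathcal L_i$ has an overlap gap exactly when $i$ is odd.*

**Remark 1.3.** The constants are not optimized, and our statements that a gap exists are informative only for large $p$. We do not determine what happens inside the window of Theorem 2.

**Remark 1.4.** Remark 1.7 of [Sel24] states that $\mathsf P$ has no minimizer in $\mathscr L$ when $c_2=0$. The argument there takes $\underline q=0$. Theorem 1 shows that the statement fails in a strong field.

### 1.3 Ideas of the Proofs

Lopatto [Lop26a] excludes gaps for the zero-field SK model by showing that $f''=0$ forces $f'''>0$, where $f=\mathbb E(\partial_x\Phi)^2$. We use his shape inequalities and a rearrangement of his covariance identity, with proofs included. His argument needs a log-concavity property of the law of $X_t$, which a general field destroys. It also uses $\xi'''=0$.

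In a strong field $\underline q$ is close to $1$, and only the density of $X_{\underline q}$ near the origin matters. We therefore compare with the diffusion started at time $\underline q$ from Lebesgue measure. For that diffusion we prove the crossing inequality with a scale-invariant margin. The margin absorbs both $\xi'''$ and the variation of the true density, uniformly as $t\to1$.

The lower bounds use a different argument, at the single time $\underline q$. Without an overlap gap, $f$ and its first two derivatives are prescribed there. We show that the three conditions are incompatible when the field is below the threshold.

## 2 Technical Preliminaries

In the proofs, $K$ is a positive absolute constant that may change from line to line. The $\mathsf N(0,v)$ density is $\varphi_v$. Subscripts $x$ denote derivatives.

### 2.1 Optimality Conditions

We use $s=\xi'(t)\in[0,S]$ as the time variable, where $S=\xi'(1)$, and write $t(s)$ for the inverse function. With $\omega=\xi'''/(\xi'')^2$ evaluated at $t(s)$, and using $\xi''''\ge0$,
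$$t'=1/\xi'',\qquad t''/t'=-\omega,\qquad t'''/t'\le3\omega^2.\tag{2.1}$$
Put $m(s)=\gamma_*(t(s))$, $u(s,x)=\Phi_{\gamma_*}(t(s),x)$, $B=u_x$ and $C=u_{xx}$. After re-indexing $X$,
$$\partial_su+\tfrac12(C+mB^2)=0,\qquad u(S,x)=|x|,\qquad dX_s=mB\,ds+dW_s.$$
The function $u$ is even and convex in $x$, and $B\to\pm1$ as $x\to\pm\infty$. For $S'<S$, the function $B$ and its $x$-derivatives are bounded and continuous on $[0,S']\times\mathbb R$ [Che26, Lemma 3.3]. The strong maximum principle gives $C>0$ there.

Evaluating all functions at $(s,X_s)$, set
$$f=\mathbb EB^2,\qquad I_1=\mathbb EC^2,\qquad I_2=\mathbb E[C_x^2-2mC^3],\qquad I_3=\mathbb E[C_{xx}^2-12mCC_x^2+6m^2C^4].$$
Itô's formula gives
$$dB=C\,dW,\qquad dC=-mC^2ds+C_x\,dW,\qquad dC_x=-3mCC_x\,ds+C_{xx}\,dW.$$
Hence $f'=I_1$, the right derivative of $I_1$ is $I_2$, and $I_2'=I_3$ on open intervals where $m$ is constant.

Let $\mathcal S\subseteq[0,S)$ be the support of the measure $dm$, with the convention $m(0-)=0$. The next lemma is known for constant fields [CHL18, ACZ20].

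**Lemma 2.1.** *We have $f=t$ on $\mathcal S$, $f'\le t'$ on $\mathcal S\setminus\{0\}$, and $\sup\mathcal S=S$.*

*Proof.* By [Sel24, Proposition 7.3], the derivative of $\mathsf P$ in an admissible direction $\delta$ that vanishes near $S$ is $\frac12\int\delta\,(f-t)\,ds$. Since $\mathsf P$ is Lipschitz in $L^1$, truncation extends the formula to $\delta=1_{[s,S)}$ and $\delta=\pm m$. Therefore $\Gamma(s)=\int_s^S(f-t)$ is non-negative and $\int\Gamma\,dm=0$. So every point of $\mathcal S$ minimizes $\Gamma$, which gives the first two claims. (At $s=0$ we also use $f(0)\ge0$.)

Suppose $m$ is constant on some $[s_1,S)$. The Cole–Hopf formula gives
$$B(s,x)=\frac{\mathbb E[\operatorname{sign}(V)e^{m|V|}]}{\mathbb E[e^{m|V|}]},\qquad V=x+\sqrt{S-s}\,Z.$$
Thus $1-B^2$ is bounded away from $0$ on $|x|\le\sqrt{S-s}$. The density of $X_s$ is $e^{mu(s,x)}\,\mathbb E[\varphi_{s-s_1}(x-X_{s_1})e^{-mu(s_1,X_{s_1})}]$, which is bounded away from $0$ near $(S,0)$. Hence $1-f(s)$ is at least of order $\sqrt{S-s}$, while $1-t(s)=O(S-s)$. This makes $\Gamma$ negative near $S$, a contradiction. ∎

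From now on
$$s_0=\min\mathcal S=\xi'(\underline q),\qquad T=S-s_0>0.$$
Since $m=0$ before $s_0$, the variable $X_{s_0}$ has the law of $h+\sqrt{s_0}Z$.

### 2.2 Properties of the Parisi PDE

By *step data* we mean a terminal condition $M^{-1}\log\cosh(Mx)$ together with a non-decreasing, right-continuous coefficient that takes finitely many values in $[0,M]$ and vanishes on $[0,s_0)$. We use the same letters $m,u,B,C,I_i$ for the associated objects. Two regularity facts are needed, both obtained from the cited lemmas by rescaling.

- For step data, $C$ is positive and bounded, and each ratio $\partial_x^iC/C$ is bounded on $[0,S]\times\mathbb R$ [Lop26b, Lemma 3.1].
- Suppose $M\to\infty$, and the coefficients are at most the true $m$ and converge to it in $L^1$. Then $B$ and its $x$-derivatives converge locally uniformly on $[0,S)\times\mathbb R$. They are uniformly bounded on each $[0,S']\times\mathbb R$, where $B$ converges uniformly [Che26, Lemma 3.3].

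Given $s\in[s_0,S)$, we always choose these approximations so that the coefficient at time $s$ is the true $m(s)$. By Grönwall's inequality, $I_1(s),I_2(s),I_3(s)$ then converge to their true values.

We also use the maximum principle for bounded solutions of linear parabolic inequalities with bounded coefficients, on $\mathbb R$ or on $[0,\infty)$. Each function to which we apply it on $[0,\infty)$ is odd, and so vanishes at the boundary.

**Lemma 2.2.** *For each $x\in\mathbb R$,*
$$\mathbb E\big[1-B(s_0,x+\sqrt{s_0}Z)^2\big]\le4\,\mathbb P[\sqrt SZ>|x|].$$
*In particular $1-\underline q\le4\alpha$.*

*Proof.* In the backward time $\tau=S-s$ we have $(\partial_\tau-\frac12\partial_{xx})B=mBC\ge0$ on $x\ge0$. Compare with the heat equation for step data and pass to the limit. This gives $|B(s_0,x)|\ge|\mathbb E\operatorname{sign}(x+\sqrt TZ)|$. By Jensen's inequality,
$$\mathbb EB(s_0,x+\sqrt{s_0}Z)^2\ge\big(1-2\,\mathbb P[\sqrt SZ>|x|]\big)^2.$$
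The last claim follows from $f(s_0)=\underline q$. ∎

Define
$$z=-\frac{C_x}{2C},\qquad y=z_x,\qquad a=z^2,\qquad b=mC,\qquad k=z-mB,\qquad j=k_x=y-b,$$
and $D=zj-j_x$. At a fixed time, write $C_0$ and $Y$ for the values of $C$ and $y$ at $x=0$. For step data let $\psi_\tau=\varphi_\tau*\psi_0$, where $\psi_0$ is the probability density proportional to $\operatorname{sech}(Mx)$.

The first two inequalities below are (S1) and (S3) of [Lop26a]. Related inequalities appear in [Che26, Appendix A] and [Lop26b, Section 3].

**Lemma 2.3.** *For step data, $s<S$ and $x\ge0$,*
$$j\ge0,\qquad D\ge0,\qquad j_x+2zj\ge0,\qquad z+k\ge-\partial_x\log\psi_{S-s}.$$
*The inequality $j\ge0$ also holds for the true solution at each $s\in[s_0,S)$.*

*Proof.* Put $\eta=-\partial_x\log\psi_\tau$. Note that $j\ge0$ implies $z\ge k\ge0$ on $x\ge0$.

At $\tau=0$ with coefficient $M$, we have $k=j=0$ and $z=\eta$. As $\tau$ increases, the coefficient drops finitely many times. A drop by $\Delta$ adds $\Delta B$ to $k$, $\Delta C$ to $j$ and $3\Delta zC$ to $D$. It leaves $j_x+2zj$ unchanged. So drops preserve all four inequalities.

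Between drops, $\partial_\tau B=-kC$. Hence $\partial_\tau\log C=2zk-j$ and $\partial_\tau z=\frac12j_x-yk-zj$. For the operator $\mathcal A=\partial_\tau-\frac12\partial_{xx}+(z+k)\partial_x$, the identity $y_x=j_x-2zb$ then gives
$$\mathcal Ak=0,\qquad\mathcal Az=2zb,\qquad\mathcal Aj=-(y+j)j,\qquad\mathcal Aj_x=-(2y+4j)j_x+2zbj.$$
Also $\mathcal A(zj)=j\mathcal Az+z\mathcal Aj-yj_x$ and $\partial_\tau\eta=\frac12\eta_{xx}-\eta\eta_x$. Therefore
$$\begin{aligned}\mathcal AD&=-(y+4j)D+3zj^2,\\ \mathcal A(j_x+2zj)&=-4(y+j)(j_x+2zj)+12zjy,\\ \mathcal A(z+k-\eta)&=-\eta_x(z+k-\eta)+2zb.\end{aligned}$$
The maximum principle on $\mathbb R$ gives $j\ge0$. The three source terms are then non-negative on $x\ge0$, and the maximum principle there gives the other inequalities. The last claim follows by approximation. ∎

Since $j\ge0$, we have $y\ge b\ge0$ and $(a+b)_x=2zj$. Hence
$$a\text{ and }a+b\text{ are non-decreasing in }|x|,\qquad C\text{ and }b\text{ are non-increasing in }|x|.\tag{2.2}$$
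Finally set
$$F=2a-b,\qquad G=4(2a-y)^2-48ab+6b^2.$$
Then $I_2=2\,\mathbb E[C^2F]$ and $I_3=\mathbb E[C^2G]$.

## 3 A Criterion for No Overlap Gap

When $s_0>0$, let $\rho$ be the density of $\pm h+\sqrt{s_0}Z$, with an independent uniform sign. By symmetry, $I_1,I_2,I_3$ may be computed with $X_{s_0}\sim\rho$. Call a function $R\ge0$ an *envelope* if it is even and non-decreasing in $|x|$.

**Proposition 3.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that $s_0>0$ and $T\omega\le\varepsilon_0$ on $[s_0,S]$. Suppose also that for some constant $\rho_0>0$ and envelope $R$,*
$$|\rho/\rho_0-1|\le R,\qquad\mathbb ER(\sqrt TZ)\le\varepsilon_0.$$
*Then $\gamma_*$ is strictly increasing on $[\underline q,1)$.*

### 3.1 Starting from Lebesgue Measure

Fix $s\in(s_0,S)$ and step data. By Lemma 2.3,
$$2Y\ge(z+k)_x(0)\ge-(\log\psi_{S-s})''(0).$$
The right side tends to $1/(S-s)$ as $M\to\infty$. We take $M$ large enough that
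$$Y\ge1/(3T).\tag{3.1}$$

For a bounded function $g$, let $\nu^g$ be the solution at time $s$ of the forward equation of $X$, started from $g$ at time $s_0$. Write $\nu^g=e^{mu}r^g$. While $m$ is constant, $e^{mu}$ solves the backward heat equation and $r^g$ solves the forward one. So $r^g$ is obtained from $g$ by finitely many operations of two kinds:

- multiplication by $e^{-\Delta u(s',\cdot)}$, when $m$ jumps by $\Delta$ at a time $s'\in[s_0,s]$;
- Gaussian convolutions, of total variance $s-s_0$.

Let $v=-\partial_x\log r^1$. It is odd, and it is bounded together with its derivatives, because both operations preserve bounds on $\partial_x^ir/r$. As in [Lop26a],
$$v_x\ge0,\qquad v_{xx}\le0\qquad(x\ge0).\tag{3.2}$$
Indeed $v$ starts at $0$, and a jump adds $\Delta B$, which satisfies (3.2). Between jumps, the operator $\partial_s-\frac12\partial_{xx}+v\partial_x$ sends $v_x$ to $-v_x^2$ and $v_{xx}$ to $-3v_xv_{xx}$, so the maximum principle applies.

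Put $w=C^2\nu^1$ and $n=k+v$. Then
$$w_x/w=-(3z+n),$$
and $n$ is non-negative and non-decreasing on $x\ge0$. In particular $w$ decays exponentially. Let $\langle\cdot\rangle$ denote the average under the probability density proportional to $w$.

**Lemma 3.2.** $\langle G\rangle\ge2\langle\chi zj\rangle+2\langle F\rangle\langle j\rangle$, *where*
$$\chi(x)=\frac1{w(x)}\int_x^\infty(F-\langle F\rangle)\,w.$$
*The function $\chi$ is odd and non-negative on $x\ge0$.*

This is a form of the covariance argument in [Lop26a, (1.15)].

*Proof.* The claims about $\chi$ hold because $F$ is even and non-decreasing in $|x|$. For $g$ bounded with bounded derivatives, integration by parts gives
$$\operatorname{Cov}(F,g)=\langle\chi g_x\rangle,\qquad\langle ng\rangle=\langle g_x-3zg\rangle.\tag{3.3}$$
Two applications of the second identity yield
$$\langle(n^2-n_x)g\rangle=\langle g_{xx}-6zg_x+(9a-3y)g\rangle.$$
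Let $U=5j-a-b+n^2-n_x$. We have
$$F_x=4zy+2zb,\qquad F_{xx}=4y^2+2yb+4aj-12ab-4zD.$$
Taking $g=1$ and $g=F$ and expanding, we obtain
$$\langle U\rangle=2\langle j\rangle+4\langle F\rangle,\qquad\langle FU\rangle=\langle G\rangle-4\langle zD\rangle.$$
Since $U=4j-(a+b)+n^2-v_x$, (3.2) gives $U_x\ge2zj-4D$ on $x\ge0$. Hence
$$\langle G\rangle=4\langle zD\rangle+\langle\chi U_x\rangle+\langle F\rangle\langle U\rangle\ge4\langle(z-\chi)D\rangle+2\langle\chi zj\rangle+2\langle F\rangle\langle j\rangle.$$

It remains to show that $\chi\le z$ on $x\ge0$. The function $(z-\chi)w$ vanishes at $0$ and at $\infty$, and its derivative is $(j-a-zn-\langle F\rangle)w$. The bracket is non-increasing, because $j_x\le zj\le a_x$. So $(z-\chi)w$ first increases and then decreases, and is therefore non-negative. ∎

The next lemma supplies the margin.

**Lemma 3.3.** *We have $\langle C_0/C\rangle\le3$. Moreover,*
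$$|\langle F\rangle|\le10^{-9}Y\quad\Longrightarrow\quad\langle G\rangle\ge10^{-8}Y^2.$$

*Proof.* As a function of $B\in[0,1)$, $C$ has derivative $-2z$. It is thus concave, and $C_0(1-B)\le C\le C_0$. Write $w\,dx=(wC^{-3/2})\,C^{1/2}dB$. The first factor has logarithmic $x$-derivative $-n\le0$, while $1/C$ is non-decreasing. Chebyshev's association inequality gives
$$\langle1/C\rangle\le\frac{\int_0^1C^{-1/2}\,dB}{\int_0^1C^{1/2}\,dB}\le\frac3{C_0}.$$

By Lemma 2.3, on $x\ge0$ the function $j/C$ is non-decreasing and $j\sqrt C$ is non-increasing. Hence $y/C=m+j/C$ and $j/y$ are non-decreasing. By Jensen's inequality, $\langle y\rangle\ge Y\langle C/C_0\rangle\ge Y/3$. The second identity in (3.3) with $g=z$ gives $\langle y\rangle\ge3\langle a\rangle$. So $\langle y-2a\rangle\ge Y/9$. Since $b\le Y$, we get a first bound
$$\langle G\rangle\ge\tfrac4{81}Y^2-48Y\langle a\rangle.$$
This proves the lemma when $\langle a\rangle\le Y/2000$.

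Now suppose $\langle a\rangle>Y/2000$. From $j=y-2a+F$ we get $\langle j\rangle\ge Y/10$. On the other hand,
$$\langle j\rangle\le j(0)\big\langle\sqrt{C_0/C}\big\rangle\le2j(0)\le2Y.$$
Thus $j(0)\ge Y/20$, and monotonicity of $j/y$ gives $j\ge y/20$ everywhere. Using $\operatorname{Cov}(b,a)\le0$,
$$2\langle\chi zj\rangle\ge\tfrac1{20}\langle\chi a_x\rangle=\tfrac1{20}\operatorname{Cov}(F,a)\ge\tfrac1{10}\operatorname{Var}(a).$$
The density of the random variable $z$ is proportional to $w/y=(w/C)(C/y)$, which is non-increasing in $|z|$. Such a variable is the product of a uniform variable on $[-1,1]$ and an independent factor. Hence $\langle z^4\rangle\ge\frac95\langle z^2\rangle^2$, that is, $\operatorname{Var}(a)\ge\frac45\langle a\rangle^2$. Lemma 3.2 now gives
$$\langle G\rangle\ge\tfrac2{25}\langle a\rangle^2-4\cdot10^{-9}Y^2\ge10^{-8}Y^2.\qquad∎$$

### 3.2 Comparison with the True Density

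**Lemma 3.4.** *In the setting of Subsection 3.1, suppose $|\rho/\rho_0-1|\le R$ for a bounded envelope $R$. Put $\delta=\int R\psi_T$ and $w_0=\rho_0\int w$. Then*
$$\Big|\frac{I_1}{w_0}-1\Big|\le K\delta,\qquad\Big|\frac{I_2}{w_0}-2\langle F\rangle\Big|\le K\delta Y,\qquad\Big|\frac{I_3}{w_0}-\langle G\rangle\Big|\le K\delta Y^2.$$

*Proof.* On $x\ge0$ we have $y_x\le j_x\le zy=a_x/2$, so $y\le Y+a/2$. Therefore
$$\partial_x\log\big(C(2Y+a)^2\big)=-2z+\frac{4zy}{2Y+a}\le0,$$
and $(2Y+a)^2\le4Y^2C_0/C$. Each of $a,b,y$ lies in $[0,2Y+a]$. So the functions $1$, $|F|/Y$ and $|G|/Y^2$ are all at most $KC_0/C$. Also $|\nu^\rho/\rho_0-\nu^1|\le\nu^R$, and $C_0\int C\nu^1\le3\int w$ by Lemma 3.3. It therefore suffices to prove
$$\int C\nu^R\le\delta\int C\nu^1.\tag{3.4}$$

Call an even, positive, integrable function $g$ *$\tau$-peaked* if $\int\tilde Rg\le\int g\cdot\int\tilde R\psi_\tau$ for every bounded envelope $\tilde R$. By Chebyshev's association inequality, this property survives multiplication by a positive even function that is non-increasing in $|x|$. Convolution with $\varphi_{\tau'}$ turns a $\tau$-peaked function into a $(\tau+\tau')$-peaked one, because $\varphi_{\tau'}*\tilde R$ is again an envelope.

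We have $-\partial_x\log(Ce^{mu})=z+k$. By Lemma 2.3, the ratio $Ce^{mu}/\psi_{S-s}$ is non-increasing in $|x|$, so $Ce^{mu}$ is $(S-s)$-peaked. The operations that define $r^g$ are self-adjoint. Applying them to $Ce^{mu}$ in reverse order produces a $T$-peaked function $g_*$ such that $\int C\nu^g=\int g\,g_*$ for all bounded $g$. This proves (3.4). ∎

*Proof of Proposition 3.1.* Suppose the conclusion fails. Since $\sup\mathcal S=S$, the function $m$ is constant on an interval $(s_1,s_2)$ with both endpoints in $\mathcal S$. By Lemma 2.1, $f'/t'\le1$ at the endpoints. By Rolle's theorem, $f'/t'=1$ somewhere inside. So $f'/t'$ attains its maximum at an interior point $s$. There, by (2.1),
$$|I_2|=\omega I_1\le\varepsilon_0I_1/T,\qquad I_3\le3\omega^2I_1\le3\varepsilon_0^2I_1/T^2.$$

Since $\rho$ is bounded, we may truncate $R$ to make it bounded. Now pass to step data with $M$ large. By convergence of the $I_i(s)$ and by (3.1),
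$$\delta\le2\varepsilon_0,\qquad|I_2|\le6\varepsilon_0YI_1,\qquad I_3\le36\varepsilon_0^2Y^2I_1.$$
Lemma 3.4 gives $|\langle F\rangle|\le K\varepsilon_0Y$ and $\langle G\rangle\le K\varepsilon_0Y^2$. For a small absolute constant $\varepsilon_0$, this contradicts Lemma 3.3. ∎

### 3.3 Proof of Theorem 1

**Lemma 3.5.** *If $d\alpha\le1/8$, then $s_0\ge S/2$ and $T/s_0\le8d\alpha$. Moreover $T\omega\le8d\alpha$ on $[s_0,S]$.*

*Proof.* Write $\xi''(t)/\xi''(1)=\mathbb E\,t^{\mathsf J}$ for a random integer $\mathsf J\ge0$ with mean $d-2$. The inequalities of Jensen and Chebyshev give, for $t\in(0,1]$,
$$\xi''(t)\ge\xi''(1)t^{d-2},\qquad\frac{t\xi'''(t)}{\xi''(t)}\le d-2,\qquad\frac S{\xi''(1)}=\mathbb E\frac1{\mathsf J+1}\ge\frac1d.$$
By Lemma 2.2, $T\le4\alpha\xi''(1)\le4d\alpha S\le S/2$. This gives the first two claims. Also $\underline q^{\,d-1}\ge1-4d\alpha\ge1/2$, so $\omega\le2d/\xi''(1)$ on $[s_0,S]$. ∎

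*Proof of Theorem 1.* Since $\log(1/\alpha)\ge\log2$, Lemma 3.5 applies when $c$ is small. Symmetrize $h$ and define $L(x)\ge0$ by
$$e^{-L(x)^2/2}=\mathbb E\,e^{-(x-h)^2/2s_0}.$$
This function is proportional to $\rho$. Let $\mathbb E^x$ be expectation under the law of $h$ tilted by $e^{-(x-h)^2/2s_0}$. By Jensen's inequality,
$$\mathbb E^x\frac{(x-h)^2}{2s_0}\le\log\mathbb E^xe^{(x-h)^2/2s_0}=\frac{L(x)^2}2.$$
Hence $|(L^2/2)'|=|\mathbb E^x(x-h)|/s_0\le L/\sqrt{s_0}$, so $L$ is $s_0^{-1/2}$-Lipschitz. It follows that
$$\Big|\frac{\rho(x)}{\rho(0)}-1\Big|\le R(x):=\exp\Big(\frac{L(0)|x|}{\sqrt{s_0}}+\frac{x^2}{2s_0}\Big)-1.$$
Since $s_0\ge S/2$, we have $e^{-L(0)^2/2}\ge(\mathbb Ee^{-h^2/2S})^2\ge\alpha^2$. By Lemma 3.5, each of $L(0)^2T/s_0$, $T/s_0$ and $T\omega$ is at most $Kd\alpha\log(1/\alpha)\le Kc$. For small $c$, the hypotheses of Proposition 3.1 hold. ∎

## 4 An Obstruction at the Root

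Throughout this section, all functions refer to the true solution at time $s_0$. Put $\beta=\sqrt{m(s_0)C_0}$. The next lemma turns a condition on $I_2$ into bounds on $1-f$ and $I_1$. Its main point is that $1-B^2$ must decay faster than the exponential tilt created by the field.

**Lemma 4.1.** *Let $\varrho(x)=e^{\lambda x-\kappa x^2/2}$ with $\lambda\ge0$ and $\kappa>0$. Suppose that for some $\omega\ge\kappa/2$,*
$$\int(C_x^2-2mC^3+\omega C^2)\,\varrho\le0.\tag{4.1}$$
*Then*
$$\lambda^2+\omega\le K\beta^2,\qquad\int C^2e^{-\kappa x^2/2}\,dx\ge\frac\beta K,\qquad\int(1-B^2)\,\varrho\le\frac K\beta.$$

*Proof.* In this proof $\langle\cdot\rangle$ is the average under the density proportional to $C^2\varrho$. This density is log-concave, since $y\ge0$. Condition (4.1) reads
$$4\langle a\rangle+\omega\le2\langle b\rangle.\tag{4.2}$$
As $b\le\beta^2$, we get $0<\omega\le2\beta^2$. Replace $B(x)$ by $B(x/\beta)$, divide $m,\lambda$ by $\beta$, and divide $\kappa,\omega$ by $\beta^2$. This reduces to the case $\beta=1$, in which $\kappa\le4$.

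*Step 1: pointwise bounds.* On $x>0$ write $b=\operatorname{sech}^2\vartheta$ with $\vartheta>0$. Then $z=\vartheta_x\tanh\vartheta$. By (2.2) we have $a+b\ge1$, which means $\vartheta_x\ge1$. Thus
$$b\le\operatorname{sech}^2x,\qquad z\ge\tanh x\qquad(x\ge0).$$
In particular $C/\operatorname{sech}^2x$ is non-increasing. Both $C$ and $\operatorname{sech}^2$ have integral $1$ on $[0,\infty)$, so $B\ge\tanh x$ there. By Cauchy–Schwarz, $\int_{-1}^1C^2\ge2\tanh^21$. This proves the second claim.

*Step 2: moments.* By (4.2), $\langle\operatorname{sech}^2x\rangle\ge2\langle\tanh^2x\rangle$, so $\langle\operatorname{sech}^2x\rangle\ge2/3$. The interval $[-2,2]$ therefore has mass at least $0.6$. By Borell's lemma for log-concave measures, the mass outside $[-2r,2r]$ is at most $(2/3)^{(r+1)/2}$ for $r\ge1$. Hence $\langle x^2\rangle\le K$.

Let $\ell=\lambda-\kappa x$. The derivatives of $C^2\varrho$, $zC^2\varrho$ and $\ell C^2\varrho$ integrate to zero, which gives
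$$4\langle z\rangle=\langle\ell\rangle,\qquad\langle y\rangle=4\langle a\rangle-\langle\ell z\rangle,\qquad4\langle\ell z\rangle=\langle\ell^2\rangle-\kappa.$$
Together with $b\le y$ and (4.2), these imply $\langle b\rangle\le2\langle b\rangle-\omega+\frac14\kappa-\frac14\langle\ell^2\rangle$. Hence
$$1\ge\langle b\rangle\ge\tfrac14\langle\ell\rangle^2.\tag{4.3}$$
Since $|\lambda-\langle\ell\rangle|\le K\kappa$, we get $\lambda\le K$. This proves the first claim.

*Step 3: decay.* Choose an absolute constant $\kappa_0>0$ such that $|\lambda-\langle\ell\rangle|\le0.01$ whenever $\kappa\le\kappa_0$. If $\kappa>\kappa_0$, then $\int\varrho\le K$ and the third claim holds. If $\lambda\le1.95$, the claim follows from $1-B^2\le4e^{-2|x|}$.

In the remaining case $\langle\ell\rangle\ge1.94$, and (4.3) gives $\lambda\le2.01$. Moreover $\langle z\rangle\ge0.485$ and $\langle\sqrt b\rangle\ge\langle b\rangle\ge0.94$. By convexity of the Euclidean norm,
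$$\big\langle\sqrt{a+b}\big\rangle\ge\sqrt{0.485^2+0.94^2}>1.055.$$
By (4.2), $\langle a+b\rangle\le3/2$. By Cauchy–Schwarz and Step 2, there is an absolute constant $x_1$ such that $\{|x|>x_1\}$ contributes at most $0.005$ to the last average. We may also require $\operatorname{sech}^2x_1\le0.02$.

Monotonicity of $a+b$ now gives $(a+b)(x_1)\ge1.05^2$. Therefore $z\ge1.04$ on $[x_1,\infty)$, and for $x\ge x_1$,
$$1-B(x)=\int_x^\infty C\le e^{-2.08(x-x_1)}\int_{x_1}^\infty C\le e^{-2.08(x-x_1)}.$$
Since $\lambda\le2.01$, the third claim follows. ∎

## 5 Proofs of Theorems 2, 3 and 4

In this section $\xi(t)=t^p$ with $p\ge3$, so $S=d=p$. We abbreviate $q=\underline q$.

If there is no overlap gap, then $f=t$ on $[s_0,S)$. This forces $s_0>0$, because $f'$ is bounded near $0$ and $t'$ is not. Differentiating from the right at $s_0=pq^{p-1}$ gives
$$1-f=1-q,\qquad I_1=\frac q{(p-1)s_0},\qquad I_2+\omega I_1=0,\qquad\omega=\frac{p-2}{(p-1)s_0}\ge\frac1{2s_0}.\tag{5.1}$$

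Theorems 2 and 4 both follow from the next statement, which treats fields dominated by their smallest value.

**Proposition 5.1.** *There is an absolute constant $A\ge4$ with the following property. Let*
$$\mathcal L_h=\pi\delta_{\theta\sqrt p}+\mu,$$
*where $\theta\ge0$, $\pi\in(0,1]$, and $\mu$ is a measure of mass $1-\pi$ on $[\theta\sqrt p,\infty)$ with finite second moment. Put*
$$\Lambda=p\,\pi(1+\theta)e^{-\theta^2/2},\qquad\Lambda'=p(1+\theta)^2\int e^{-h^2/2p}\,\mu(dh).$$

(a) *If $\Lambda\le1/A$ and $\Lambda'\le\Lambda/A$, there is no overlap gap.*

(b) *If $\Lambda\ge A$ and $\Lambda'\le1/4$, there is an overlap gap.*

*Proof.* Write $h_0=\theta\sqrt p$ and, when $s_0>0$, $\rho_0=\pi\varphi_{s_0}(h_0)$.

(a) Since $\mathbb P[Z>x]\le e^{-x^2/2}/(1+x)$ for $x\ge0$, we have $p\alpha\le(\Lambda+\Lambda')/(1+\theta)^2$. For large $A$, Lemma 3.5 gives $s_0\ge p/2$ and
$$T/s_0,\ T\omega\le\frac{16}{A(1+\theta)^2}.$$
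In particular $h_0^2T/s_0^2\le32/A$ and $h_0^2/s_0=\theta^2(1+T/s_0)\le\theta^2+2$. Treating the atom and $\mu$ separately, we get $|\rho/\rho_0-1|\le R_1+R_2$ for the envelopes
$$R_1(x)=\exp\Big(\frac{h_0|x|}{s_0}+\frac{x^2}{2s_0}\Big)-1,\qquad R_2(x)=\frac{e^{1+\theta^2/2}}\pi\int e^{-(h-|x|)_+^2/2s_0}\,\mu(dh).$$
The bounds above show that $\mathbb ER_1(\sqrt TZ)\to0$ uniformly as $A\to\infty$. Since $s_0+T=p$, for $h\ge0$ we have
$$\mathbb Ee^{-(h-\sqrt T|Z|)_+^2/2s_0}\le2\,\mathbb Ee^{-(h-\sqrt TZ)^2/2s_0}+\mathbb P[\sqrt T|Z|>h]\le3e^{-h^2/2p}.$$
Hence $\mathbb ER_2(\sqrt TZ)\le3e\Lambda'/\Lambda\le3e/A$. For large $A$, Proposition 3.1 applies.

(b) Suppose that $\Lambda'\le1/4$ and there is no overlap gap. We show $\Lambda\le K$.

The quantity $I_2+\omega I_1$ at time $s_0$ is an average over values of the field, and it vanishes by (5.1). So for some $h\ge h_0$, condition (4.1) holds with $\lambda=h/s_0$ and $\kappa=1/s_0$. The conclusions of Lemma 4.1 remain true when $\lambda$ is decreased to $h_0/s_0$, because $1-B^2$ is even and $\cosh$ increases on $[0,\infty)$.

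Since $s_0\le p$, the first conclusion gives
$$\beta^2\ge\frac{(1+\theta)^2}{Ks_0}.\tag{5.2}$$
Keeping only the contribution of the atom to $I_1$, the second gives
$$\frac q{(p-1)s_0}=I_1\ge\frac{\rho_0\beta}K.\tag{5.3}$$
To bound $1-f(s_0)$, apply the third conclusion to the atom and Lemma 2.2 to $\mu$. Together with (5.2) and (5.3), this yields
$$1-q\le\frac{K\rho_0}\beta+\frac{4\Lambda'}{p(1+\theta)^2}\le\frac{Kq+1}{p(1+\theta)^2}.$$
As $p\ge3$, this forces $q\ge1/K$. Then $p\log(1/q)\le p(1-q)/q\le K/(1+\theta)^2$, and so
$$h_0^2/s_0=\theta^2q^{-(p-1)}\le\theta^2+K.$$
Thus $\rho_0\ge\pi e^{-\theta^2/2}/(K\sqrt{s_0})$. Inserting this and (5.2) into (5.3) gives $\Lambda\le K$. ∎

*Proof of Theorem 2.* Apply Proposition 5.1 with $\pi=1$ and $\theta=h/\sqrt p$. Then $\Lambda'=0$ and $\Lambda=p(1+\theta)e^{-\theta^2/2}$. Let $K$ be the constant in the statement, to be chosen large.

In case (a), since $(1+\theta)e^{-\theta^2/2}$ decreases on $\theta\ge1$, we have $\Lambda\le(3+\sqrt K)e^{-K/2}\le1/A$.

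In case (b), the hypothesis implies $\log p\ge K/3$. If $\theta^2\le\log p$, then $\Lambda\ge\sqrt p\ge e^{K/6}$. Otherwise $\Lambda\ge e^{K/2}$. Either way $\Lambda\ge A$. ∎

*Proof of Theorem 3.* Here $\rho=\varphi_{s_0+\varsigma^2}$, and we take $\rho_0=\rho(0)$. We have $\alpha\le\sqrt p/\varsigma$ and $|\rho/\rho_0-1|\le x^2/(2s_0)$. If $\varsigma^2/p^3$ is large, then $p\alpha$ is small, and Lemma 3.5 and Proposition 3.1 show that there is no overlap gap.

Conversely, suppose there is no overlap gap. By (5.1), Lemma 4.1 applies with $\lambda=0$ and $\kappa=1/(s_0+\varsigma^2)$. It gives $\beta^2\ge1/(Ks_0)$, the bound (5.3), and
$$1-q\le K\rho_0/\beta\le Kq/p.$$
Hence $s_0=pq^{p-1}\ge p/K$. Now (5.3) gives $1/\rho_0\ge p\sqrt{s_0}/K$, so
$$p+\varsigma^2\ge s_0+\varsigma^2\ge p^3/K.\qquad∎$$

*Proof of Theorem 4.* (a) The constant field has an overlap gap by Theorem 2. For the diluted field take $c=1/A$, and apply Proposition 5.1(a) with $\theta=0$ and $\pi=c/p$. Here $\Lambda=1/A$, and $\Lambda'\le pe^{-h^2/2p}\le e^{-K/2}\le A^{-2}$ for large $K$.

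(b) Choose $0=\theta_1<\dots<\theta_J$ with $1+\theta_{i+1}\ge2JA^3(1+\theta_i)^2$, and put
$$\pi_i=\frac{Ae^{\theta_i^2/2}}{p(1+\theta_i)}.$$
For $p\ge p_0(J)$ we have $\sum_i\pi_i\le1$. Choose $\theta_*>\theta_J$ so large that $p(1+\theta_J)^2e^{-\theta_*^2/2}\le1/(2A^2)$.

Let $\mathcal L_{2i-1}$ have mass $\pi_l$ at $\theta_l\sqrt p$ for each $i\le l\le J$, and its remaining mass at $\theta_*\sqrt p$. Define $\mathcal L_{2i}$ in the same way, with $\pi_i$ replaced by $\pi_i/A^2$. Each law arises from the previous one by moving mass to the largest point, so the sequence is stochastically increasing.

Apply Proposition 5.1 with $\theta=\theta_i$. For both $\mathcal L_{2i-1}$ and $\mathcal L_{2i}$,
$$\Lambda'\le\sum_{l>i}\frac{A(1+\theta_i)^2}{1+\theta_l}+\frac1{2A^2}\le\frac1{A^2}.$$
The law $\mathcal L_{2i-1}$ has $\Lambda=A$, so it has an overlap gap. The law $\mathcal L_{2i}$ has $\Lambda=1/A$, so it has none. ∎
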